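# The Frequency-Distributor Linear Program for Fair $k$-Center Is Nearly Incompressible

Claude

*Autonomous unpublished manuscript*

## Abstract

Harb and Lam (NeurIPS 2020) obtain a 3-approximation for fair $k$-center by opening greedy centers and solving a linear program with at most $\min(2^{k-1}k|I|,\,Nk)$ variables. Here $N$ is the number of points and $I$ is the set of group signatures. We prove unconditional lower bounds for every linear program that could take its place.

For each $\gamma>0$ we construct instances with $k=\operatorname{polylog}N$ centers and $k+1$ disjoint groups on which any ratio below 4 requires $N^{1-\gamma}$ inequalities. Auxiliary variables, real coefficients and additive errors of $N^{o(1)}$ points are all allowed. Thus the term $Nk$ has the optimal exponent, and the term $2^k$ cannot be lowered beyond $2^{k/2}/\operatorname{poly}(k)$. For prescribed centers the threshold is sharp: every ratio below 3 requires $N^{1-\gamma}$ inequalities, while $k^2|I|$ suffice for ratio 3. The main step is a nonnegative rank bound with a nearly optimal exponent at an exponentially small shift.

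## 1 Introduction and Prior Work

A clustering is fair if each protected group makes up a prescribed share of every cluster. Chierichetti et al. [2] introduced this requirement for two groups. Ahmadian et al. [3], Bera et al. [4] and Bercea et al. [5] handled many groups with linear programs that have a variable for each point and each candidate center.

Harb and Lam [1] observed that points which belong to the same groups and can reach the same centers may share their variables. Their *frequency-distributor* LP is small when $k$ is small. Once $k$ exceeds $\log_2N$, however, there may be nothing to merge. Could a better formulation have size $\operatorname{poly}(k)|I|$, or at least $N^{0.99}\operatorname{poly}(k)$?

This is a question about extended formulations [7]. If the $i$-th point can reach the centers $T_i\subseteq[k]$, the possible cluster sizes form the *load polytope* $\sum_i\operatorname{conv}\{e_j:j\in T_i\}$. Three known techniques are relevant.

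- **Counting.** Rothvoß [8] proves lower bounds by counting polytopes. An LP with $R$ inequalities has about $R^2$ coefficients, so counting stops near $\sqrt N$.
- **Rectangle covers.** Kwan, Sauermann and Zhao [9] use covers to find polytopes with $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$. For load polytopes, covers give at most $k^2$. Indeed, Hall's inequality for a set $U$ is slack exactly when some point that can reach a center $j\notin U$ is sent to a center $i\in U$.
- **Lifting.** Chan et al. [10] and Kothari, Meka and Raghavendra [11] lift Sherali–Adams lower bounds to all LPs. The theorem of [11] loses a constant factor in the exponent and needs a shift of $1/\operatorname{polylog}N$. Our problem leads to a shift of about $1/N$.

Small shifts were studied by Hrubeš [12]. Part [13] lifts Tseitin formulas at exponentially small shifts to bound depth-three monotone proofs. Explicit matroids that need nearly exponential formulations are also known [14]. We know of no earlier bound for load polytopes beyond $\sqrt N\operatorname{poly}(k)$.

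In this paper we obtain $N^{1-\gamma}$. Several ingredients are borrowed. The encoding of a Tseitin formula as a set system comes from [15, 16], and the pseudo-expectation is a variant of the standard one [17]. The decomposition into conjunctions times functions with decaying Fourier coefficients follows [11]. Our dimension count is inspired by the rank arguments of [18, 19, 20]. The new ingredient is Lemma 3, which removes high-degree error terms exactly, over a large alphabet, with almost no loss in the exponent.

## 2 Preliminaries

Let $C$ be a multiset of $N$ points in a metric space with distance $d$, and let $F$ be the set of possible centers. The groups are $C_1,\dots,C_l\subseteq C$. The *signature* of a point lists its groups, and $I$ is the set of signatures that occur.

**Problem 1 (fair $k$-center [4]).** Given $\alpha,\beta\in[0,1]^l$, open $k$ centers in $F$ and assign the points to them. Every cluster $K$ must satisfy $\beta_i|K|\le|K\cap C_i|\le\alpha_i|K|$ for all $i$. Minimize the *radius*, the largest distance from a point to its center.

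Fix a set $S$ of $k$ open centers. We consider two settings.

- **Greedy centers.** Here $F=C$, and $S$ is an output of the farthest-point algorithm [6], as in [1].
- **Prescribed centers.** Here $F=S$.

The *table* $X$ of a fractional assignment to $S$ records the mass $X_j$ of each cluster and the mass $X_{i,j}$ of group $i$ in it. The fairness constraints are

$$\beta_iX_j\le X_{i,j}\le\alpha_iX_j\qquad\text{for all groups } i \text{ and all } j\in S.\tag{1}$$

**Definition 1.** Fix a guess $\lambda$ of the optimal radius. A *$(c,\mathcal E)$-distributor of size $R$* is an affine image $Q$ of a polyhedron defined by $R$ inequalities, with two properties.

- *Completeness.* If Problem 1 with parameters $(\alpha,\beta)$ has a solution of radius at most $\lambda$, then some $X\in Q$ satisfies (1).
- *Soundness.* Every $X\in Q$ is within $\mathcal E$, in each coordinate, of the table of a fractional assignment to $S$ of radius at most $c\lambda$.

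Variables and equations are not counted, and $Q$ may depend arbitrarily on the points, the groups, $S$ and $\lambda$. As in [1], the parameters $\alpha,\beta$ enter only through (1). Some such restriction is necessary, since for a single pair $(\alpha,\beta)$ one table would do.

For greedy centers, the assignment constraints of the frequency-distributor LP at radius $3\lambda$ form a $(3,0)$-distributor. For prescribed centers, the same constraints at radius $\lambda$ form a $(1,0)$-distributor. Both have size at most $\min(2^{k-1}k|I|,Nk)$. We prove the following worst-case bounds.

| Centers | Size at least $N^{1-\gamma}$ (Theorem 2), and at least $2^{k/2}/\operatorname{poly}(k)$ (Theorem 3) | Size at most $k^2\lvert I\rvert$ (Theorem 4) |
|---|---|---|
| Greedy | every $c<4$ | $c=5$ |
| Prescribed | every $c<3$ | $c=3$ |

We write $\operatorname{rank}_+$ for the least number of nonnegative rank-one matrices that sum to a given matrix.

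## 3 Definitions and Construction

### 3.1 From set systems to clustering instances

Let $\mathcal F$ be a family of $M\ge1$ nonempty subsets of $[k]$. A *hitting set* is a set $H\subseteq[k]$ that meets every $T\in\mathcal F$.

**Definition 2.** For an integer $\mathcal E\ge1$, put $r=10k^2\mathcal E$ and $A=rM+k$. Form a graph with vertices $p_T$ for $T\in\mathcal F$ and $o_j,s_j$ for $j\in[k]$. Its edges are $o_js_j$ for all $j$, and $p_To_j$ for $j\in T$. Let $d$ be the graph distance capped at 4, and let $\lambda=1$. The groups are disjoint and are numbered $0,\dots,k$.

- Group 0 has $r$ points at each $p_T$ and one point at each $o_j$.
- Group $j\ge1$ has $A$ points at $s_j$.

There are $(k+1)A\le22k^3\mathcal EM$ points. For greedy centers take $S=\{s_1,\dots,s_k\}$. These locations are pairwise at the maximum distance 4, so they are a valid output of the farthest-point algorithm. For prescribed centers take $S=\{o_1,\dots,o_k\}$.

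**Lemma 1.** *Suppose this instance has a $(c,\mathcal E)$-distributor of size $R$, where $c<4$ for greedy centers or $c<3$ for prescribed centers. Then*

$$\operatorname{rank}_+\Big(|T\cap H|-\frac1{2M}\Big)_{T\in\mathcal F,\ H\text{ a hitting set}}\le R+k+1 .$$

*Proof.* See Appendix A. ∎

### 3.2 The set system

Fix $\eta\in(0,1/4)$ and an integer $t>32/\eta$. Let $n$ be sufficiently large in terms of $\eta$ and $t$, and put

$$\kappa=\lceil(6t+3)/\eta\rceil,\qquad m=n^\kappa,\qquad D=\lfloor(1-\eta)n\rfloor-t .$$

Take a $t$-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{t-1}$. Such graphs exist for all $n$ and all $t\ge3$ [21], and they are connected. Call the left vertices *variables* and the right vertices *checks*.

A value of a variable labels its $t$ edges with bits of even sum. We identify these values linearly with $G=\mathbb F_2^{t-1}$ and put $q=|G|$. One distinguished check requires the bits on its edges to have odd sum, and every other check requires even sum.

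For $z\in G^n$, let $V(z)$ be the number of violated checks. The sum of all bits is even, so $1\le V(z)\le n$.

Call the elements of $[n]\times[m]$ *positions*, arranged in $n$ rows, and let $Y=G^{[n]\times[m]}$. A *pointer* $x\in[m]^n$ selects one position in each row, and we identify it with this set of positions. For $y\in Y$ write $y_x=(y_{i,x_i})_{i\in[n]}\in G^n$.

**Definition 3.** Let $\Gamma(v)$ be the set of neighbors of a check $v$. The ground set consists of the pairs $(v,\pi)$ with $\pi\in[m]^{\Gamma(v)}$. Define

$$T_x=\{(v,x|_{\Gamma(v)}):v\text{ a check}\},\qquad H_y=\{(v,\pi):\text{the values }(y_{i,\pi_i})_{i\in\Gamma(v)}\text{ violate }v\}.$$

The family $\mathcal F=\{T_x\}$ has $M=m^n$ members on $k\le nm^t$ elements, and

$$|T_x\cap H_y|=V(y_x).\tag{2}$$

In particular every $H_y$ is a hitting set.

For a vector $h$ with entries in $G$, let $|h|$ be its number of nonzero entries, and let $\chi_h(y)=(-1)^{\sum_p\langle h_p,y_p\rangle}$. Unless stated otherwise, expectations and norms use the uniform measure. We write $\hat g(h)=\mathbb E[g\chi_h]$.

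**Lemma 2.** *There is a linear functional $\tilde{\mathbb E}$ on the real functions on $G^n$ such that:*

1. *$\tilde{\mathbb E}1=1$, and $|\tilde{\mathbb E}\chi_a|\le1$ for all $a\in G^n$;*
2. *$\tilde{\mathbb E}\psi\ge0$ if $\psi\ge0$ depends on at most $D$ variables;*
3. *$\tilde{\mathbb E}[V\psi]=0$ if $\psi$ depends on at most $D$ variables.*

*Proof.* See Appendix B. ∎

The large alphabet is what lets us take $D$ close to $n$.

### 3.3 Exact reweighting

Consider a space of functions on $Y$ whose dimension is well below $m^D$. The next lemma finds a pointer $x$ and a slight, possibly signed, reweighting of $Y$. After reweighting, the conditional expectation given $y_x$ of every function in the space has degree below $D$, with no error term.

For $\rho\in(0,1]$ define

$$\|g\|_x^2=\sum_h\rho^{|\operatorname{supp}h\setminus x|}\,\hat g(h)^2 .$$

**Lemma 3.** *Suppose $\rho m$ is an integer and $\rho m\ge q$. Let $W$ be a space of real functions on $Y$, and put $\delta=2^n\big(q/(\rho m)\big)^D\dim W$. There are a pointer $x$ and a function $\xi:Y\to\mathbb R$ such that:*

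1. *$\mathbb E[(1-\xi)\,g\,\chi_a(y_x)]=0$ for all $g\in W$ and all $a\in G^n$ with $|a|\ge D$;*
2. *$\|1-\xi\|_2\le1$;*
3. *$|\mathbb E[\xi\,g\,\chi_a(y_x)]|\le\sqrt\delta\,\|g\|_x$ for all $g:Y\to\mathbb R$ and all $a\in G^n$.*

*Proof.* See Appendix C. ∎

## 4 Analysis

### 4.1 The rank bound

**Theorem 1.** *Let $\varepsilon=1/(2M)$. The matrix $(V(y_x)-\varepsilon)_{x,y}$, which has $M$ rows, has nonnegative rank greater than $M^{1-3\eta}$.*

*Proof.* Suppose instead that

$$V(y_x)-\varepsilon=\sum_{i=1}^Rb_i(x)f_i(y),\qquad b_i,f_i\ge0,\qquad R\le M^{1-3\eta}.\tag{3}$$

Discard zero terms and rescale so that $\max f_i=1$. Then $b_i(x)\le n$. Put

$$L=n^2,\qquad\rho=L^{-t},\qquad\theta=\frac1{4nq},\qquad K=\frac{4q}{\rho\theta^2}.$$

**Step 1: a short list of restrictions.** Fix $f\in\{f_1,\dots,f_R\}$. A *restriction* $\sigma$ assigns values to some positions, at most one in each row. Let $|\sigma|$ be the number of these positions, and let $1_\sigma$ indicate agreement with $\sigma$. Let $f_\sigma$ be $f$ with these values substituted, and put $\mu_\sigma=\mathbb Ef_\sigma$. Call $\sigma$ *light* if $\mu_\sigma\le2^{-L}$.

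The Bonami–Beckner inequality [22, Chapter 9] states that $\sum_h(p-1)^{\operatorname{wt}(h)}\hat g(h)^2\le\|g\|_p^2$ for a function $g$ of bits and $1\le p\le2$. Here $\operatorname{wt}(h)$ counts nonzero bits, so $\operatorname{wt}(h)\le t|h|$. Take $p=1+1/L$ and use $0\le f_\sigma\le1$. If $\sigma$ is not light, we get

$$\sum_h\rho^{|h|}\hat f_\sigma(h)^2\le\mu_\sigma^{2L/(L+1)}\le4\mu_\sigma^2.\tag{4}$$

For such a $\sigma$, call $h\ne0$ *heavy* if

- its support has at most one position in each row and avoids the rows of $\sigma$, and
- $|\hat f_\sigma(h)|>\theta^{|h|}\mu_\sigma$.

A *child* of $\sigma$ extends $\sigma$ by any values on the support of a heavy $h$. Light restrictions have no children.

By (4), at most $4(\rho\theta^2)^{-s}$ heavy vectors have $|h|=s$. Hence at most $K^s$ children add exactly $s$ positions. There are $2^n$ sequences of positive integers with sum at most $n$, counting the empty one. So at most $(2K)^n$ restrictions are reachable from the empty restriction.

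**Step 2: the pointer.** Let $W$ be spanned by $1$ and by all functions $f_i1_\sigma$ with $\sigma$ reachable for $f_i$. Then $\dim W\le2R(2K)^n$. Since $\rho m=n^{\kappa-2t}\ge q$, Lemma 3 supplies $x$ and $\xi$.

For large $n$ we have $D\ge(1-2\eta)n$ and

$$32\,(4Kq^3/\rho^2)^n=32\,(256\,q^6n^{6t+2})^n\le m^{\eta n}.$$

Consequently

$$\delta\le2R\,(4Kq/\rho)^n\,m^{-D}\le\frac{\rho^n}{16q^{2n}}.\tag{5}$$

For $g:Y\to\mathbb R$, define a function on $G^n$ by

$$\Phi g(z)=\mathbb E[(1-\xi)g\mid y_x=z].$$

Its Fourier coefficient at $a$ is $\mathbb E[(1-\xi)g\chi_a(y_x)]$. If $g\in W$, this coefficient vanishes whenever $|a|\ge D$.

**Step 3: each factor is almost nonnegative under $\tilde{\mathbb E}\Phi$.** We claim that

$$\tilde{\mathbb E}\,\Phi f\ge-q^{2n}2^{-L/2}\qquad\text{for }f\in\{f_1,\dots,f_R\}.\tag{6}$$

Grow a decision tree from the empty restriction. If a node is not light and has a heavy vector supported inside $x$, choose one such vector and branch on all values of its support. Otherwise the node is a leaf. The leaves partition the possible values of $y_x$, so there are at most $q^n$ of them, and $f=\sum_{\text{leaves }\sigma}f1_\sigma$.

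Fix a leaf $\sigma$. Put $g=f1_\sigma\in W$ and $\mu=\mu_\sigma$.

*Suppose $\sigma$ is light.* Then $\|g\|_2\le2^{-L/2}$. By Lemma 3(2), every Fourier coefficient of $\Phi g$ has absolute value at most $2^{-L/2}$. Lemma 2(1) gives $\tilde{\mathbb E}\Phi g\ge-q^n2^{-L/2}$.

*Suppose $\sigma$ is not light.* Since $\sigma$ lies inside $x$, we may regard it as a partial assignment to $z$. Write $\Phi g=1_\sigma\psi$, where $\psi$ depends only on the remaining $n-|\sigma|$ variables. For $a$ supported on those variables, let $a^x$ be the vector that places $a$ on the positions of $x$. Then

$$\hat\psi(a)=\hat f_\sigma(a^x)-q^{|\sigma|}\,\mathbb E[\xi g\chi_a(y_x)].$$

By (4), $\|g\|_x^2=q^{-|\sigma|}\|f_\sigma\|_x^2\le4\rho^{-n}\mu^2$. Lemma 3(3) and (5) therefore give

$$\sum_a|\hat\psi(a)-\hat f_\sigma(a^x)|\le q^n\sqrt\delta\cdot2\rho^{-n/2}\mu\le\mu/2 .$$

No $a^x$ is heavy, so

$$\sum_{a\ne0}|\hat f_\sigma(a^x)|\le\big((1+q\theta)^n-1\big)\mu\le\mu/2 .$$

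Since $\hat f_\sigma(0)=\mu$, the number $c_0=\hat\psi(0)-\sum_{a\ne0}|\hat\psi(a)|$ is nonnegative. With suitable signs,

$$\Phi g=c_01_\sigma+\sum_{a\ne0}|\hat\psi(a)|\;1_\sigma\,(1\pm\chi_a).\tag{7}$$

For every $a'$ supported on the variables of $\sigma$, the coefficient of $\Phi g$ at $a'+a$ is $\pm q^{-|\sigma|}\hat\psi(a)$. Choose $a'$ with $|a'|=|\sigma|$. As $g\in W$, we find that $\hat\psi(a)\ne0$ implies $|\sigma|+|a|<D$.

Thus every nonzero term of (7) is nonnegative and depends on fewer than $D$ variables. Lemma 2(2) gives $\tilde{\mathbb E}\Phi g\ge0$. Summing over the leaves proves (6).

**Step 4: the contradiction.** Apply $\Phi$ to row $x$ of (3):

$$(V-\varepsilon)\,\Phi1=\sum_ib_i(x)\,\Phi f_i .$$

Since $1\in W$, the function $\Phi1$ is a combination of characters with $|a|<D$. Lemma 2(3) gives $\tilde{\mathbb E}[V\,\Phi1]=0$. Lemma 2(1), Lemma 3(3) and (5) give $\tilde{\mathbb E}\Phi1\ge1-q^n\sqrt\delta\ge3/4$. Applying $\tilde{\mathbb E}$ and using (6), we obtain

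$$\tfrac34\,\varepsilon\le R\,n\,q^{2n}\,2^{-n^2/2}.$$

But $1/\varepsilon$ and $Rnq^{2n}$ are both $2^{O(n\log n)}$. This is a contradiction for large $n$. ∎

### 4.2 The term $Nk$

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a constant $B$ with the following property. Let $N$ and $\mathcal E$ be positive integers with $N/\mathcal E$ sufficiently large. There is an instance with at most $N$ points, $k\le(\log_2N)^B$ greedy centers and $k+1$ disjoint groups on which every $(c,\mathcal E)$-distributor with $c<4$ has size at least*

$$(N/\mathcal E)^{1-\gamma}.$$

*The same holds for prescribed centers and $c<3$.*

*Proof.* Take $\eta=\gamma/4$. Choose the largest $n$ for which $22(nm^t)^3m^n\le N/\mathcal E$, where $m=n^\kappa$. The left side grows by a factor $n^{O(1)}$ when $n$ increases by one, so $M=m^n=(N/\mathcal E)^{1-o(1)}$. Also $n\le\log_2N$ and $k\le n^{\kappa t+1}$, so we may take $B=\kappa t+1$.

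Apply Definition 2 to the family of Definition 3. The instance has at most $N$ points. By Lemma 1, equation (2) and Theorem 1, every such distributor has size at least $M^{1-3\eta}-k-1\ge(N/\mathcal E)^{1-\gamma}$. ∎

The load polytope $P=\sum_x\operatorname{conv}\{e_j:j\in T_x\}$ is itself hard. The set $P+\mathbb R_{\ge0}^k$ contains every $M1_{H_y}$ and satisfies $\sum_{j\in T_x}v_j\ge1/2$ for every $x$. So the last step of Appendix A applies to it. Hence a sum of $M$ coordinate simplices in dimension $\operatorname{polylog}M$ can have extension complexity at least $M^{1-\gamma}$.

### 4.3 The term $2^k$

When $N$ may be exponential in $k$, Lemma 1 combines with the counting method of Rothvoß [8].

**Theorem 3.** *For all integers $\mathcal E\ge1$ and all large $k$, there is an instance with $k+1$ disjoint groups and at most $22k^3\mathcal E2^k$ points on which every $(c,\mathcal E)$-distributor has size $\Omega(2^{k/2}/k^{3/4})$. Here $c<4$ for greedy centers and $c<3$ for prescribed centers.*

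*Proof.* See Appendix D. ∎

### 4.4 Small distributors at larger ratios

**Theorem 4.** *Every instance has a $(c,0)$-distributor of size at most $k^2|I|$, with $c=3$ for prescribed centers and $c=5$ for greedy centers.*

*Proof.* If no $k$ balls of radius $\lambda$ centered in $F$ cover $C$, take $Q=\emptyset$. Otherwise partition $C$ into at most $k$ parts of diameter at most $2\lambda$.

A fair solution of radius $\lambda$ yields a fair assignment to $S$ of radius $(c-2)\lambda$. For prescribed centers this is immediate. Greedy centers cover $C$ within $2\lambda$ [6]. In that case, as in [4, 5], move each cluster to the greedy center nearest its own center. A union of fair clusters is fair.

Allow a part to use center $j$ if at least one of its points is within $(c-2)\lambda$ of $j$. Introduce a nonnegative variable for each part, signature and allowed center. Add equations that distribute all points of each part and signature. The assignment above shows completeness. Every solution gives a fractional assignment of radius at most $(c-2)\lambda+2\lambda$, which shows soundness. ∎

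For prescribed centers, the nearest center determines the partition. For greedy centers, the greedy set cover algorithm finds a partition in polynomial time, at the cost of a factor $O(\log N)$ in the size.

## 5 Conclusion

In the worst case, no linear program improves polynomially on the frequency-distributor LP while keeping its centers and its ratio of 3. For prescribed centers, the necessary size drops from $N^{1-o(1)}$ to $k^2|I|$ exactly at ratio 3.

Three questions remain open. For greedy centers, the threshold lies between 4 and 5. For unbounded $N$, the right dependence on $k$ lies between $2^{k/2}$ and $2^k$. Finally, our bounds do not cover the ratio 5 that [1] obtains for general $F$.

## 6 Broader Impact

These results bound the size of linear programs. They do not bound the running time of arbitrary algorithms, and they are consistent with the speedups that [1] reports on real data. They show that, within this approach, an LP that is always small must give up accuracy in the radius or in the group counts. Users of such an LP should know which has been given up.

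## Appendix A: Proof of Lemma 1

Identify $S$ with $[k]$, and let $Q$ be the distributor. For $X\in Q$ put $u_j=X_j-A$, and write $u(T)=\sum_{j\in T}u_j$.

**Using soundness.** Consider a fractional assignment to $S$ of radius at most $c$. In both settings, group $j\ge1$ can reach only center $j$, and the points at $p_T$ can reach only centers in $T$. Group 0 has $A$ points in total. Hence every $X\in Q$ satisfies

$$X_{j,j}\ge A-\mathcal E,\qquad u([k])\le A+k\mathcal E,\qquad u(T)\ge r-k\mathcal E\quad(T\in\mathcal F).\tag{8}$$

**Using completeness.** Let $H$ be a hitting set. Open $o_1,\dots,o_k$. Send the points at $s_j$ and $o_j$ to $o_j$, and send the points at $p_T$ to some $o_j$ with $j\in T\cap H$. This solution has radius 1. Its cluster sizes are $A+w_j$, where

$$\sum_jw_j=A,\qquad 1\le w_j\le1+rM\,1_H(j).$$

It is fair for $\beta=0$, $\alpha_0=1$ and $\alpha_j=A/(A+w_j)\ge1/2$. Some $X\in Q$ therefore satisfies (1) with these parameters.

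For this $X$ we have $X_j\ge(A-\mathcal E)/\alpha_j$, so $u_j\ge w_j-2\mathcal E$ for every $j$. The bound on $u([k])$ in (8) then gives $u_j\le w_j+3k\mathcal E$. Thus, coordinatewise,

$$u\le v^H:=rM\,1_H+4k\mathcal E\,\mathbf 1 .$$

**The factorization.** Let $Q^\uparrow$ be the set of $v\in\mathbb R^k$ with $v\ge u$ for some $X\in Q$. It is an affine image of a polyhedron with $R+k$ inequalities, and it contains every $v^H$. By (8) and $r=10k^2\mathcal E$, each inequality

$$v(T)\ge r/2+4k\mathcal E|T|\qquad(T\in\mathcal F)$$

is valid for $Q^\uparrow$. Its slack at $v^H$ is $rM\big(|T\cap H|-\frac1{2M}\big)$.

By Farkas' lemma, the slack of a valid inequality is, on the polyhedron, a nonnegative combination of the $R+k$ defining slacks and the constant 1. Evaluate these combinations at a fixed preimage of each $v^H$. As in [7], this gives a nonnegative factorization with $R+k+1$ terms. ∎

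## Appendix B: Proof of Lemma 2

**A large component.** Delete a set $U$ of at most $D+t$ variables, so that at least $\eta n$ variables remain. We claim that one component of the remaining graph contains more than $n/2$ checks.

Otherwise the components can be split into two classes with at least $n/4$ checks each. One class contains a set $P$ of at least $\eta n/2$ variables. There are no edges between $P$ and the set $P'$ of checks in the other class. The singular value bound gives

$$t|P||P'|/n\le2\sqrt{t|P||P'|}.$$

Hence $t\le4n^2/(|P||P'|)\le32/\eta$, a contradiction. Let $Z_U$ be the set of checks in the large component.

**Local distributions.** Flipping the bits along a path between two checks preserves the parity at every variable. It changes the status of exactly those two checks. Every assignment violates an odd number of checks, and the graph is connected. So for each check $v$, some assignment violates only $v$. Let $\nu_v$ be the uniform distribution on these assignments.

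If $v,v'\in Z_U$, a path between them that avoids $U$ gives a bijection between the supports of $\nu_v$ and $\nu_{v'}$. This bijection fixes the variables in $U$. Hence all $\nu_v$ with $v\in Z_U$ have the same marginal on $U$.

**The functional.** For $|a|\le D+t$, define $\tilde{\mathbb E}\chi_a=\mathbb E_{\nu_v}\chi_a$ with any $v\in Z_{\operatorname{supp}a}$. For all other $a$, define $\tilde{\mathbb E}\chi_a=0$. Extend linearly. Property 1 is immediate.

Any two of the sets $Z_U$ intersect. So if $\psi$ depends only on a set $U$ of at most $D+t$ variables, its Fourier expansion gives

$$\tilde{\mathbb E}\psi=\mathbb E_{\nu_v}\psi\qquad\text{for every }v\in Z_U .$$

This proves property 2.

For property 3, fix a check $v'$. The function $1[v'\text{ is violated}]\,\psi$ depends on a set $U$ of at most $D+t$ variables. It vanishes on the support of $\nu_v$ for any $v\in Z_U\setminus\{v'\}$, so $\tilde{\mathbb E}$ sends it to zero. Summing over $v'$ completes the proof. ∎

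## Appendix C: Proof of Lemma 3

**Step 1: a dimension count.** For each pointer $x$ let

$$W_x=\operatorname{span}\{g\,\chi_a(y_x):g\in W,\ |a|\ge D\},$$

and let $\xi_x$ be the orthogonal projection of the constant function 1 onto $W_x$. We claim that, for any row length $m\ge q$,

$$\mathbb E_x\|\xi_x\|_2^2\le2^n(q/m)^D\dim W.\tag{9}$$

Let $\mathcal A$ be the set of $h\in G^{[n]\times[m]}$ with exactly one zero entry in each row. Let $\mathcal A'$ be the set of $h$ with at most one zero in each row and at most $n-D$ zeros in total. Then $|\mathcal A|=m^n(q-1)^{nm-n}$, and

$$|\mathcal A'|=\sum_{s\le n-D}\binom ns m^s(q-1)^{nm-s}\le2^n(q/m)^D|\mathcal A|.$$

Let $\Pi$ be the orthogonal projection onto $W'=\operatorname{span}\{g\chi_{h'}:g\in W,\ h'\in\mathcal A'\}$.

Suppose $h\in\mathcal A$ has zero set $x$. Multiplying $\chi_h$ by $\chi_a(y_x)$ fills exactly $|a|$ of its zeros and changes no other entry. Hence $\chi_hW_x\subseteq W'$. Multiplication by $\chi_h$ is an isometry that sends 1 to $\chi_h$, so $\|\xi_x\|_2\le\|\Pi\chi_h\|_2$.

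The characters are orthonormal, and therefore

$$\sum_{h\in\mathcal A}\|\Pi\chi_h\|_2^2\le\dim W'\le|\mathcal A'|\dim W.$$

Every pointer is the zero set of equally many $h\in\mathcal A$. Dividing by $|\mathcal A|$ proves (9).

**Step 2: averaging over subarrays.** Choose a set $J$ of positions by taking $\rho m$ positions uniformly and independently in each row. Then choose a uniform pointer $x\subseteq J$. Write $g_J=\mathbb E[g\mid y_J]$.

Apply Step 1 on the subarray $J$ to the space $\{g_J:g\in W\}$. This gives functions $\xi_{x,J}$ of $y_J$ with $\mathbb E_{J,x}\|\xi_{x,J}\|_2^2\le\delta$. Fix $x$ with $\mathbb E_{J\mid x}\|\xi_{x,J}\|_2^2\le\delta$, and define

$$\xi=\mathbb E_{J\mid x}\,\xi_{x,J}.$$

For $g\in W$ and $|a|\ge D$, the function $1-\xi_{x,J}$ is orthogonal to $g_J\chi_a(y_x)$. It depends only on $y_J$, and $x\subseteq J$, so it is also orthogonal to $g\chi_a(y_x)$. Averaging over $J$ proves property 1.

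Each $1-\xi_{x,J}$ is an orthogonal projection of 1 and so has norm at most 1. Averaging proves property 2.

For arbitrary $g$ and $a$, Cauchy–Schwarz gives

$$|\mathbb E[\xi g\chi_a(y_x)]|\le\mathbb E_{J\mid x}\big[\|\xi_{x,J}\|_2\|g_J\|_2\big]\le\sqrt\delta\,\Big(\sum_h\hat g(h)^2\Pr[\operatorname{supp}h\subseteq J\mid x]\Big)^{1/2}.$$

Given $x$, any $s$ specified positions outside $x$ all lie in $J$ with probability at most $\rho^s$. This proves property 3. ∎

## Appendix D: Proof of Theorem 3

Let $\mathcal F$ range over the nonempty families of $\lfloor k/2\rfloor$-subsets of $[k]$. Suppose all the resulting instances have distributors of size at most $R$. Put

$$\varepsilon=2^{-k-1},\qquad s=R+k+2,\qquad p=s+k+1.$$

We may assume $p\le2^k$, since otherwise the bound holds.

Fix $\mathcal F$. Add the nonnegative constant $\frac1{2M}-\varepsilon$ to the matrix of Lemma 1 and rescale the factors. For all $T\in\mathcal F$ and all hitting sets $H$, we get

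$$|T\cap H|-\varepsilon=\langle b_T,f_H\rangle,\qquad b_T\in[0,k]^s,\quad f_H\in[0,1]^s.$$

Among the vectors $(1_T,1,b_T)\in\mathbb R^p$, choose a basis of their span with maximum volume, indexed by $\mathcal B\subseteq\mathcal F$. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. For $T\in\mathcal B$, round the entries of $b_T$ down to multiples of $\zeta=\varepsilon/(4p^2)$, and call the result $b'_T$.

We claim that $H\subseteq[k]$ is a hitting set if and only if some $f\in[0,1]^s$ satisfies

$$\big|\,|T\cap H|-\varepsilon-\langle b'_T,f\rangle\,\big|\le p\zeta\qquad\text{for all }T\in\mathcal B.$$

For a hitting set, take $f=f_H$. Conversely, suppose such an $f$ exists. With $b_T$ in place of $b'_T$, the error is at most $2p\zeta$ on $\mathcal B$. The expression is linear in $(1_T,1,b_T)$, so the error is at most $2p^2\zeta=\varepsilon/2$ on all of $\mathcal F$. Hence $|T\cap H|\ge\varepsilon/2>0$ for every $T\in\mathcal F$, which proves the claim.

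A $\lfloor k/2\rfloor$-set belongs to $\mathcal F$ exactly when its complement is not a hitting set. Thus $\mathcal B$ and the vectors $b'_T$ determine $\mathcal F$, and they can be written with $O(p^2k)$ bits. There are $2^{\Omega(2^k/\sqrt k)}$ families. Therefore $p^2k=\Omega(2^k/\sqrt k)$, and so $R=\Omega(2^{k/2}/k^{3/4})$. ∎
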